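\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\diver}{\operatorname{div}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\lsf}{\ell^*_{\text{fair}}}
\newcommand{\fMerge}{\textsc{Fair-Merge}\xspace}
\newcommand{\fFlow}{\textsc{Fair-Flow}\xspace}
\newcommand{\fGreedy}{\textsc{Fair-Greedy-Flow}\xspace}

\title{Fair and Diverse Data Selection without Guessing the Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair Max-Min diversification takes $n$ points divided into $m$ groups and asks for $k$ of them, a prescribed number from each group, whose smallest pairwise distance is as large as possible. Moumoulidou, McGregor, and Meliou proved that a $\tfrac{1}{3m-1}$-approximation can be found in $O(kn+k^2m^2\log(km))$ time. We give a simpler, self-contained proof. Our algorithm is one loop that merges the two closest of $k$ clusters and starts a new cluster at a farthest point. It makes no guess of the optimum and solves no flow problem, and its guarantee comes from two uses of the pigeonhole principle. The running time improves slightly, to $O(kn+k^2m^2)$.
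\end{abstract}

\section{Introduction}\label{sec:intro}

A small sample often has to stand in for a large dataset. Such a sample should be \emph{diverse}, so that no two of its items are nearly alike, and \emph{fair}, so that each group in the data receives an agreed share. For example, a city choosing ten schools for a pilot program may want them far apart, while requiring five elementary schools, three middle schools, and two high schools. The two goals interact, since a school chosen from one group can rule out the best candidates from another.

\smallskip\noindent\textbf{Our focus.}
Moumoulidou, McGregor, and Meliou~\cite{MMM} formalized this task as \emph{fair Max-Min diversification}. Their main theorem~\cite[Theorem~3]{MMM} states that, for selecting $k$ out of $n$ points in $m$ disjoint groups, there is a $\tfrac{1}{3m-1}$-approximation algorithm with running time $O(kn+k^2m^2\log(km))$. Our aim is a simpler proof of this whole statement, including the time bound, for all $m$ and $k$.

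\subsection*{Contrast with prior work}

\noindent\textbf{Guess, cluster, and compute a flow.}
The \fFlow algorithm of~\cite{MMM} first lists $k$ candidates from each group. From a guess of the optimum it derives two thresholds, one to truncate the lists and one to cluster the surviving candidates. A maximum flow then selects at most one point per cluster. To show that the flow is large enough, the analysis separates the groups into ``critical'' and ``non-critical'' ones and argues differently for each kind. Finally, the possible guesses are reduced to a finite set, which is sorted and searched.

The other short route to an $\Omega(1/m)$ factor that we know is \fGreedy, by Addanki et al.~\cite{AMMM}. It also tries a range of guesses and computes a flow for each. Its clusters are built greedily, with one rule for discarding the points near a finished cluster and another for retiring a group that appears in $k$ clusters. It has a better factor than \fFlow, but does not meet the time bound above.

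\smallskip\noindent\textbf{Factors independent of $m$.}
Recent algorithms reach constant factors through LP rounding~\cite{MTW} or local search~\cite{Ansari,MNS}. They too try many thresholds, their analyses are longer, and their time bounds are at least exponential in $k$ or in $m$ (Figure~\ref{fig:related}).

\begin{figure}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lccc}
\toprule
 & \textbf{factor} & \textbf{running time} & \textbf{search over guesses}\\
\midrule
\fFlow~\cite{MMM} & $\frac{1}{3m-1}$ & $O(kn+k^2m^2\log(km))$ & yes\\
\fGreedy~\cite{AMMM} & $\frac{1}{(m+1)(1+\epsilon)}$ & $O(nkm^3\epsilon^{-1}\log n)$ & yes\\
LP rounding~\cite{MTW} & $\frac14$ & $2^{O(k)}\,\mathrm{poly}(n)$ & yes\\
Local search~\cite{MNS} & $\frac16$ & $2^{O(m2^m)}\,\mathrm{poly}(n)$ & yes\\
Local search~\cite{Ansari} & $\frac14$ & polynomial for fixed $m$ & yes\\
\midrule
\fMerge [this paper] & $\frac{1}{3m-1}$ & $O(kn+k^2m^2)$ & no\\
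\bottomrule
\end{tabular}
\caption{Some algorithms that satisfy the fairness constraints exactly in general metrics. The time bound of~\cite{AMMM} assumes that the ratio of the largest to the smallest distance is polynomial in $n$.}
\label{fig:related}
\end{figure}

\smallskip\noindent\textbf{Outline of contributions.}
Our idea is to choose each candidate only when it is needed, and only from groups that are short of clusters at that moment. Every such choice gives an upper bound on the optimum, so there is nothing to guess. After fixing notation (Section~\ref{sec:background}), we proceed in two steps.
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item We show how to find the groups that are short of clusters, using one augmenting-path search (Section~\ref{sec:swap}).
\item We present \fMerge and prove that it is a $\tfrac{1}{3m-1}$-approximation with running time $O(kn+k^2m^2)$ (Section~\ref{sec:merge}). The proof treats all groups alike and relies on no outside result.
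\end{itemize}

\section{Fair Max-Min Diversification: Background and Notation}\label{sec:background}

\noindent\textbf{Problem definition.}
The input is a set $\cU$ of $n$ points, split into disjoint groups $\cU_1,\dots,\cU_m$, and an integer \emph{quota} $0\le k_i\le|\cU_i|$ for each $i\in[m]$. Points of $\cU_i$ have \emph{color} $i$. Distances are given by a pseudometric $d$, so distinct points may be at distance zero, and evaluating or comparing distances takes constant time. A set $\cS\subseteq\cU$ is \emph{fair} if it has exactly $k_i$ points of each color $i$. We write
\[
\diver(\cS)=\min_{u,v\in\cS,\ u\ne v}d(u,v)
\qquad\text{and}\qquad
\lsf=\max_{\cS\text{ fair}}\diver(\cS).
\]
An $\alpha$-approximation algorithm returns a fair set with diversity at least $\alpha\lsf$. Let $k=\sum_i k_i$. We assume $k\ge2$, since otherwise there are no pairs and every fair set is optimal.

For $I\subseteq[m]$, let $\cU_I=\bigcup_{i\in I}\cU_i$ and $k_I=\sum_{i\in I}k_i$. The distance between two sets of points is $d(C,C')=\min_{u\in C,\,v\in C'}d(u,v)$.

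\smallskip\noindent\textbf{The case of one color.}
For $m=1$, the farthest-first algorithm GMM~\cite{Gonzalez,RRT,Tamir} achieves the factor $\tfrac12$ by repeatedly taking the point farthest from those already taken. Our algorithm extends GMM to any number of colors.

\section{Approximating Diversity by Merging}\label{sec:alg}

The algorithm maintains the following structure.

\begin{definition}
A \emph{configuration} is a collection of at most $k$ disjoint subsets of $\cU$, called \emph{clusters}, each with one of its points marked as its \emph{representative}, such that
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item no cluster contains two points of the same color, and
\item at most $k_i$ representatives have color $i$, for each $i\in[m]$.
\end{itemize}
\end{definition}

We denote the union of the clusters by $Z$. It has at most $k$ points of each color, so $|Z|\le km$. When there are exactly $k$ clusters, the representatives form a fair set.

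\subsection{Making Room for a New Cluster}\label{sec:swap}

A new cluster can be started in any color that is below its quota. It can also be started in a color that is at its quota, provided that other clusters can make room by changing their representatives. The next lemma says that these colors, taken together, are short of clusters. Its proof is the usual augmenting-path argument for Hall's theorem (see~\cite{Schrijver}), which we give in full.

\begin{lemma}\label{lem:swap}
For every configuration with fewer than $k$ clusters there is a set $I\subseteq[m]$ such that
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt,topsep=2pt]
\item fewer than $k_I$ clusters intersect $\cU_I$, and
\item for every $x\in\cU_I\setminus Z$, adding the cluster $\{x\}$ and changing some representatives gives a configuration.
\end{enumerate}
Finding $I$ and changing the representatives take $O(km)$ time.
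\end{lemma}

\begin{proof}
Initialize $I$ to the colors $i$ with fewer than $k_i$ representatives; there is at least one. While some point $z\in Z\cap\cU_I$ lies in a cluster whose representative has a color $j\notin I$, add $j$ to $I$ and set $z_j=z$. Each point of $Z$ needs to be examined only once, after its color joins $I$, so this takes $O(km)$ time. At the end, every cluster that intersects $\cU_I$ has its representative in $\cU_I$. There are fewer than $k_I$ such representatives, which proves (a).

For (b), add $\{x\}$, giving the color $j$ of $x$ an extra representative. If $j$ is an initial color of $I$, it has room for one. Otherwise, make $z_j$ the representative of its cluster. This passes the extra representative from $j$ to the color of $z_j$, which joined $I$ earlier, and we repeat with that color. The colors visited are distinct. So are the clusters used, because the cluster of $z_j$ was originally represented by color $j$. After fewer than $m$ changes we reach an initial color.
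\end{proof}

\subsection{Fair-and-Diverse Selection: Any Number of Colors}\label{sec:merge}

\noindent\textbf{Algorithm and intuition.}
For a point $x$ of color $i$, define
\[
\gap(x)=\min_{z\in Z\cap\cU_i}d(x,z),
\]
with $\gap(x)=\infty$ if $Z\cap\cU_i$ is empty. \fMerge (Algorithm~\ref{algo:merge}) has two kinds of step. With fewer than $k$ clusters it \emph{grows}: it starts a cluster at the point of largest gap among the colors supplied by Lemma~\ref{lem:swap}. With $k$ clusters it \emph{merges} the two closest, after saving the representatives if the clusters are better separated than ever before. It stops when the largest gap is zero or the two closest clusters share a color.

\begin{algorithm}[ht]
\caption{\fMerge: Fair Diversification for any $m$}\label{algo:merge}
\begin{algorithmic}[1]
\Statex \textbf{Input:} groups $\cU_1,\dots,\cU_m$ and quotas $k_1,\dots,k_m$
\Statex \textbf{Output:} a fair set $\cS$
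\State Start with no clusters, $\delta\gets0$, and $\cS\gets$ any fair set
\Loop
  \If{there are fewer than $k$ clusters} \Comment{Grow}
    \State $I\gets$ the set of colors from Lemma~\ref{lem:swap}
    \State $x\gets$ a point of $\cU_I$ with the largest gap \label{ln:pick}
    \If{$\gap(x)=0$} \Return $\cS$ \label{ln:stop1}
    \EndIf
    \State Add the cluster $\{x\}$ as in Lemma~\ref{lem:swap}(b)
  \Else \Comment{Merge}
    \State $C,C'\gets$ two distinct clusters minimizing $d(C,C')$ \label{ln:closest}
    \If{$d(C,C')>\delta$} $\delta\gets d(C,C')$ and $\cS\gets$ the set of representatives \label{ln:save}
    \EndIf
    \If{$C$ and $C'$ share a color} \Return $\cS$ \label{ln:stop2}
    \EndIf
    \State Replace $C$ and $C'$ by $C\cup C'$, keeping the representative of $C$
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The steps are well defined: $\cU_I$ is nonempty because (a) forces $k_I\ge1$, and a point with positive gap is not in $Z$. Both steps turn a configuration into a configuration. By line~\ref{ln:save}, the set $\cS$ is always fair and satisfies $\diver(\cS)\ge\delta$.

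\begin{example}
Place black points at $0$, $10$, $20$ and a white point at $1$ on a line, and ask for two black points and one white. Suppose the first clusters are $\{0\}$, $\{1\}$, $\{20\}$. The algorithm sets $\delta=1$ and forms $\{0,1\}$, say with representative $0$. Now $I$ contains both colors, so $\{10\}$ is added and $1$ replaces $0$ as a representative. The closest clusters, $\{0,1\}$ and $\{10\}$, share a color. The algorithm sets $\delta=9$ and returns $\{1,10,20\}$.
\end{example}

\noindent\textbf{Running-time analysis.}
Each completed growth step enlarges $Z$, so there are at most $km$ of them. Each completed merge reduces the number of clusters, so there are at most $km$ of those too.

We store all gaps, and a point of largest gap for each color. Adding a point of color $i$ affects only that color, costs $O(|\cU_i|)$, and happens at most $k$ times. The total is $O(kn)$.

The remaining work is $O(km)$ per step. This is clear except for line~\ref{ln:closest}. For that line we store the table of distances between distinct clusters together with the minimum of each row, and scan the row with the least minimum. A new cluster $\{x\}$ is entered, and the minima updated, by computing the distances from $x$ to $Z$. A merge replaces two rows, and the two matching columns, by their entrywise minimum, which leaves the minima of the other rows unchanged. Hence the running time is $O(kn+k^2m^2)$.

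\smallskip\noindent\textbf{Approximation-factor analysis.}
From now on $\delta$ denotes its final, and therefore largest, value. Each time line~\ref{ln:closest} is executed, draw a \emph{link} between a closest pair $u\in C$, $v\in C'$. Links have length at most $\delta$. Every cluster is connected by links among its own points and has at most $m$ points, so its diameter is at most $(m-1)\delta$.

Call a number $\rho$ a \emph{chosen gap} if it is the value of $\gap(x)$ at some execution of line~\ref{ln:pick}.

\begin{lemma}\label{lem:every}
Every chosen gap $\rho$ satisfies $\lsf\le2\rho+(m-1)\delta$.
\end{lemma}

\begin{proof}
Assume $\rho<\infty$ and consider the moment it was chosen. Every point of $\cU_I$ is then within $\rho$ of a cluster that intersects $\cU_I$, and there are fewer than $k_I$ such clusters. An optimal fair set has $k_I$ points in $\cU_I$, so two of them are within $\rho$ of the same cluster. Their distance is at most $\rho+(m-1)\delta+\rho$.
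\end{proof}

\begin{lemma}\label{lem:some}
Some chosen gap is at most $m\delta$.
\end{lemma}

\begin{proof}
If the algorithm stops at line~\ref{ln:stop1}, the last chosen gap is $0$. If it stops at line~\ref{ln:stop2}, some path of links joins two distinct points of equal color. Among all such paths take one with the fewest links. Its points other than the last have distinct colors, so it has at most $m$ links. Whichever endpoint entered $Z$ later had gap at most $m\delta$ when it was chosen.
\end{proof}

Together, the two lemmas give
\[
\lsf\ \le\ 2m\delta+(m-1)\delta\ =\ (3m-1)\delta\ \le\ (3m-1)\diver(\cS).
\]
We have proved the following theorem, which implies~\cite[Theorem~3]{MMM}.

\begin{theorem}\label{thm:main}
For every $m\ge1$, \fMerge is a deterministic $\tfrac{1}{3m-1}$-approximation algorithm for fair Max-Min diversification, with running time $O(kn+k^2m^2)$.
\end{theorem}

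\noindent\textbf{Connections to prior art.}
Several ingredients come from~\cite{MMM}: farthest-first selection within each color, clusters with distinct colors, the shortest-path argument in Lemma~\ref{lem:some}, and the resulting sum $m+(m-1)+m$. What is new, as far as we know, is to interleave selection with merging and let the set $I$ decide where the next point comes from. This removes three parts of the earlier proof.
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item \emph{The guess, its two thresholds, and the search.} A single run produces both the solution and the upper bound on $\lsf$.
\item \emph{The distinction between critical and non-critical colors.} In~\cite{MMM} the list of a color is cut off at $k$ candidates and may then fail to cover that color, which requires a second argument. The retirement rule of~\cite{AMMM} is a similar cutoff. Here no cutoff is imposed, since a configuration cannot hold more than $k$ points of one color.
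\item \emph{The flow network and the construction of a flow from an optimal solution.} The representatives respect the quotas throughout, and an optimal solution appears only in the count in Lemma~\ref{lem:every}.
\end{itemize}

Some matching step such as Lemma~\ref{lem:swap} has to remain. Given a bipartite graph, make each edge a point colored by its left endpoint, and set all quotas to $1$. Put two edges at distance $0$ if they share a right endpoint and at distance $1$ otherwise. The fair sets of positive diversity are then exactly the matchings that cover the left side.

\section{Related Work}\label{sec:related}

Kleindessner et al.~\cite{KAM} exchange cluster centers along a path of groups to meet quotas in fair $k$-center clustering, much as we do in Lemma~\ref{lem:swap}. Merging the two closest clusters is the single-linkage rule, and our table with row minima is its standard implementation~\cite[Chapter~17]{MRS}. Merging clusters to make room for new points is also the basis of the incremental clustering algorithms of Charikar et al.~\cite{CCFM}, which have no quotas.

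For fair Max-Min diversification, Wang et al.~\cite{WFM} give a streaming $\tfrac{1-\epsilon}{3m+2}$-approximation. For each guess of the optimum, they collect candidates, merge those that are close, and then run matroid intersection. Mestre et al.~\cite{MTW} adapt Haxell's augmenting procedure for independent transversals. Like ours, it draws each new candidate from a set of groups whose total quota is unmet, but it does so at a fixed threshold and with the help of an LP solution. Better factors are also known when few points are required from each group~\cite{AT}, and when the quotas may be met approximately~\cite{AMMM,Kurkure,MTW}.

\section{Summary and Future Directions}\label{sec:summary}

We reproved the $\tfrac{1}{3m-1}$-approximation theorem for fair Max-Min diversification with a single loop of growing and merging, and removed the logarithm from its running time. We close with two questions.

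\smallskip\noindent\textbf{A better factor in the same time.}
We did not improve the approximation factor. Can a loop of this kind match the factor of about $\tfrac{1}{m+1}$ from~\cite{AMMM} in $O(kn+k^2m^2)$ time?

\smallskip\noindent\textbf{Overlapping groups.}
Theorem~\ref{thm:main}, like the theorem it reproves, concerns disjoint groups. The separate results of~\cite{MMM} for overlapping groups also guess the optimum, and we do not know whether that guess can be removed in the same way.

\end{document}
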